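\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\begin{frontmatter}

\title{Calcium waves in neurons with endoplasmic reticulum: failure, existence and speed of travelling pulses at low resting calcium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simulations of neurons with an endoplasmic reticulum (ER) show calcium waves sustained by ryanodine receptors in the ER membrane. We construct such waves in the three-dimensional model analyzed by Guan and Queisser, on an infinite straight dendrite with smooth cross section. Let $\beta$ be the product of the receptor permeability and the resting ER concentration. We assume that the first factor is bounded above, that the second is bounded below, and that the resting cytosolic concentration is small enough in terms of all other parameters. For small $\beta$ there is no travelling wave. For large $\beta$ there are a slow and a fast wave, and the required size of $\beta$ does not grow with the width of the dendrite. Above a further bound, which depends on the dendrite, there is a fast pulse that depletes the ER and returns to rest. As $\beta\to\infty$, fast waves have speed $(c_\star+o(1))(k_a^+D_c)^{1/6}\beta^{2/3}$, where $k_a^+$ is the activation rate, $D_c$ is the cytosolic diffusivity and $c_\star$ is an absolute constant. The thresholds are not explicit, and stability is not addressed.
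\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

Buffers and pumps keep diffusing calcium close to the place where it enters a neuron. A signal can travel further because calcium opens ryanodine receptors (RyR) in the membrane of the endoplasmic reticulum (ER), and these release more calcium. Breit and Queisser \cite{BQ} asked what is required for this mechanism to produce a wave. Their simulations of cylindrical dendrites show a threshold RyR density, above which a wave moves with constant shape and speed. They also show that a suitable fixed ER can sustain waves in arbitrarily wide dendrites. Guan and Queisser \cite{GQ} proved that the model is well posed on bounded domains, analyzed a finite element scheme, and observed initiation, propagation and recovery numerically. Neither work proves that a wave exists.

Let $\omega_e\Subset\omega\subset\R^2$ be smooth bounded connected domains such that $\omega_c=\omega\setminus\overline\omega_e$ is connected. The cytosol is $\Omega_c=\R\times\omega_c$ and the ER is $\Omega_e=\R\times\omega_e$. The membranes are $\Upsilon=\R\times\partial\omega_e$ and $\partial\Omega=\R\times\partial\omega$. Points are written $(x,y)\in\R\times\R^2$. The unknowns are the cytosolic calcium $u$, the occupied buffer $w$ and the ER calcium $v$. The model of \cite{GQ} is
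\begin{equation}\label{model}
\begin{aligned}
&\partial_tu-D_c\Delta u=f(u,w),\quad \partial_tw-D_b\Delta w=-f(u,w) &&\text{in }\Omega_c,\\
&\partial_tv-D_e\Delta v=0 &&\text{in }\Omega_e,\\
&D_c\partial_nu=-D_e\partial_nv=J(u,v,P),\quad \partial_nw=0 &&\text{on }\Upsilon,\\
&D_c\partial_nu=g(u),\quad \partial_nw=0 &&\text{on }\partial\Omega,
\end{aligned}
\end{equation}
where each normal points out of the domain of the function concerned, and
\begin{gather*}
f=K_b^-w-K_b^+(b^0-w)u,\qquad g=\ell_p(c_o-u)-h(u),\\
J=(\rho P+\ell_e)(v-u)-S(u,v),\\
h(u)=\frac{C_1^cu^2}{K_p^2+u^2}+\frac{C_2^cu}{K_n+u},\qquad S(u,v)=\frac{C_2^eu}{(K_s+u)\phi_m(v)}.
\end{gather*}
All coefficients are positive. The function $\phi_m\ge m/2$ is nondecreasing and $C^2$, and $\phi_m(v)=v$ for $v\ge m$. In the notation of \cite{GQ} we have $w=b^0-b$, $v=u_e$, $\rho=C_1^e$, $\ell_e=C_3^e$ and $\ell_p=C_3^c$. The permeability $\rho$ is proportional to the RyR density. The open probability is $P=o_1+o_2$, where the probability vector $q=(c_1,o_1,o_2,c_2)$ solves the Keizer--Levine system \cite{KL}
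\begin{equation}\label{gate}
c_1'=k_a^-o_1-k_a^+U^4c_1,\quad o_2'=k_b^+U^3o_1-k_b^-o_2,\quad c_2'=k_c^+o_1-k_c^-c_2
\end{equation}
at each point of $\Upsilon$, with $U=u$.

We use the resting concentrations $\eps$ in the cytosol and $v_*$ in the ER as parameters in place of the two leaks. With $P_*=O(\eps^4)$ the steady open probability for $U=\eps$, this means
\begin{equation}\label{leaks}
\ell_p=\frac{h(\eps)}{c_o-\eps},\qquad \ell_e=\frac{S(\eps,v_*)}{v_*-\eps}-\rho P_*.
\end{equation}
For small $\eps$ both are positive and of exact order $\eps$. The \emph{rest state} is $(\eps,W(\eps),v_*)$, where $W(k)=K_b^+b^0k/(K_b^-+K_b^+k)$.

A \emph{travelling solution} with speed $c>0$ is a bounded solution that depends only on $z=t+x/c$ and $y$, with $u,v\ge0$ and $0\le w\le b^0$. It is a \emph{wave} if it is not the rest state but tends to it, uniformly in $y$, as $z\to-\infty$. A wave that also tends to rest as $z\to+\infty$ is a \emph{pulse}.

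The analytical results on calcium waves that we know of concern one-dimensional reductions. Fronts of buffered bistable equations are treated in \cite{SDD,TS,KST}, and pulses of homogenized models in \cite{RJ,TZKS}. Explicit waves for a threshold release law are given in \cite{TSC}. When the reaction takes place on the boundary, fronts are known for scalar problems in a half-plane \cite{CMS,CCM}, and propagation is known for KPP bulk-surface systems in cylinders \cite{BGT}. These boundary problems have a comparison principle. The system \eqref{model}--\eqref{gate} does not, because open channels raise $u$, lower $v$ and inactivate. It also has only one constant equilibrium, so there is no front between constant states to start from.

Our purpose is to answer the question of \cite{BQ} for the full system when the resting cytosolic concentration is low. Put
\[
\beta=\rho v_*,\qquad c_\beta=(k_a^+D_c)^{1/6}\beta^{2/3}.
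\]
We fix an arbitrary $\bar\rho>0$ and assume throughout that
\begin{equation}\label{standing}
0<\rho\le\bar\rho,\qquad v_*\ge1,\qquad 0<\eps\le\eps_0,
\end{equation}
where $\eps_0$ may depend on all other parameters, including $\rho$, $v_*$ and $\omega$. The diffusivities, the buffer, the pumps and the six gating rates are arbitrary and fixed. Under \eqref{standing} we prove the following.
\begin{itemize}
\item If $\beta\le\beta_0$, the rest state is the only travelling solution (Theorem \ref{failure}).
\item Given a small $\eta>0$, if $\beta\ge\beta_1$, every wave satisfies $c\le\eta c_\beta$ or $|c/c_\beta-c_\star|<\eta$, and both kinds exist (Theorem \ref{waves}). Here $c_\star\in(0,1.15)$ is an absolute constant. The bound $\beta_1$ depends on $\omega$ only through a lower bound for the distance between the two membranes.
\item If $\beta\ge\beta_2$, where $\beta_2$ may depend on $\omega$, there is a fast pulse. It lowers the ER concentration to a fraction $O(1/\beta)$ of its resting value before the cell recovers (Theorem \ref{pulse}).
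\end{itemize}
In particular, for every geometry and every RyR density, a pulse exists if $v_*$ is large and $\eps$ is then taken small.

The problem resembles a flame with heat loss, in which the ER calcium is the fuel. Slow and fast flames are known in one dimension \cite{Gi,Ro}. From combustion theory \cite{BNS} we take the idea of determining the speed by a normalization inside a fixed point problem. Our use of expanding radial subsolutions follows Weinberger \cite{We}. The main new step is to show that the leading edge of a fast wave lies in a thin layer along $\Upsilon$, where a monotone half-space problem with a single parameter emerges. Recovery follows because release cannot stop until the store is too depleted to support a second front of the same speed.

Section \ref{lemmas} collects lemmas. Section \ref{bounds} proves a uniform bound and propagation failure. Section \ref{edge} analyzes the leading edge. Waves are constructed in Section \ref{exist} and pulses in Section \ref{recovery}. Section \ref{con} concludes.

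\section{Lemmas}\label{lemmas}

Unless stated otherwise, the positive constants $C$ and $\kappa$ do not depend on $\rho$, $v_*$, $\eps$ or $c$. A constant is \emph{local} if, in addition, it depends on $\omega$ only through a lower bound for $\operatorname{dist}(\omega_e,\partial\omega)$. We decrease $\eps_0$ finitely many times, and never in a way that depends on the speed or on the solution.

In the variables $(z,y)$ the parabolic operators become
\[
L_i=\partial_z-D_i(c^{-2}\partial_z^2+\Delta_y),\qquad i\in\{c,b,e\}.
\]
A \emph{profile} is a solution $(u,w,v)(z,y)$ of \eqref{model} for some $c>0$ and some continuous $P:\Upsilon\to[0,1]$, which need not come from \eqref{gate}. We require $u,v\ge0$ and $0\le w\le b^0$. The components must be $C^2$ inside, $C^1$ up to the boundary, and bounded together with their gradients. We write $\cM=\max\{1,\sup u,\sup v\}$. We also regard profiles as functions of $(t,x,y)$, since parabolic estimates in these variables do not involve $c$.

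The flux $J$ decreases in $u$ and $\partial_vJ\ge\ell_e$, while $g$ is decreasing. Put $\alpha=K_b^+b^0$. Let $\Lambda$ be a local constant that bounds $\alpha$, $K_b^-+K_b^+$, $|\partial_uJ|$, $\partial_vJ$ and $|g'|$. Every profile satisfies
\begin{equation}\label{super}
\begin{gathered}
L_cu+\Lambda u\ge K_b^-w,\qquad D_c\partial_nu+\Lambda u\ge0\ \text{ on }\partial\Omega,\\
D_c\partial_nu+\Lambda u\ge\rho Pv,\qquad D_e\partial_nv+\Lambda v\ge0\ \text{ on }\Upsilon.
\end{gathered}
\end{equation}

\begin{lemma}\label{gating}
For bounded measurable $U\ge0$, the system \eqref{gate} has exactly one solution $q[U]$ on $\R$ whose values are probability vectors. Write $P=P[U]$.
\begin{enumerate}
\item[(a)] If $U,\tilde U\le A$, then
\[
|q[U]-q[\tilde U]|(z)\le C_A\int_{-\infty}^ze^{-(z-s)/C_A}(U+\tilde U)^2|U-\tilde U|\,ds.
\]
\item[(b)] There are $a\in(0,1]$ and $k_1,k_2>0$ such that $Q=o_1+(1+a)(o_2+c_2)$ satisfies $P\le Q\le2(P+c_2)\le2$ and $Q'\le k_1U^4-k_2Q$.
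\item[(c)] $P'\ge-(k_a^-+k_c^+)P$. If $U\ge A$ on $[z-\tau,z]$ with $\tau\le1$, then $P(z)\ge\kappa\min\{1,A^4\tau\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The transitions $o_2\to o_1$, $c_2\to o_1$ and $o_1\to c_1$ have constant positive rates, and all rates are bounded. So the probability of being in $c_1$ after unit time has a positive lower bound, whatever the initial state. The flow therefore contracts differences of probability vectors exponentially in $\ell^1$. This gives existence and uniqueness, and Duhamel's formula gives (a).

For (b), compute
\[
Q'=k_a^+U^4c_1-k_a^-o_1+a(k_b^+U^3o_1+k_c^+o_1-k_b^-o_2-k_c^-c_2).
\]
Use $U^3o_1\le o_1+U^4$ and choose $a(k_b^++k_c^+)\le k_a^-/2$.

For (c), we have $P'\ge k_a^+U^4c_1-(k_a^-+k_c^+)P$. Also $c_2'\le k_c^+(1-c_2)-k_c^-c_2$, so $c_2\le1-2p$ with $2p=k_c^-/(k_c^++k_c^-)$. Either $P\ge p$ somewhere in $[z-\tau,z]$, or $c_1\ge p$ on the whole interval. Both cases give the bound.
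\end{proof}

The next lemma records standard linear facts, see \cite{Li,Pao}.

\begin{lemma}\label{linear}
Let $O$ be $\omega_c$ or $\omega_e$.
\begin{enumerate}
\item[(a)] Let $Z\ge0$ satisfy $\partial_tZ-D_i\Delta Z+\Lambda Z\ge0$ for $0\le t\le5$, $|x|<2$, $y\in O$, with $D_i\partial_nZ+\Lambda Z\ge j\ge0$ for $y\in\partial O$. Then, for $1\le t\le5$, $|x|\le1$ and $y\in\overline O$,
\[
Z(t,x,y)\ge\kappa\int_{-1}^1\!\int_OZ(0,\cdot)+\kappa\int_0^{t-1}\!\int_{-1}^1\!\int_{\partial O}j.
\]
\item[(b)] The H\"older norm of $Z$ on $[-\frac12,0]\times[-\frac12,\frac12]\times\overline O$ is bounded by a constant times the sum of the suprema of $|Z|$, $|\partial_tZ-D_i\Delta Z|$ and $|\partial_nZ|$ over $-1\le t\le0$, $|x|\le1$.
\item[(c)] Let $Z$ be bounded on $\R\times O$, with $L_iZ+aZ\ge0$ for a constant $a>0$, and with $\partial_nZ\ge0$ at boundary points where $Z<0$. Then $Z\ge0$.
\end{enumerate}
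\end{lemma}

Part (a) follows by comparison with the problem with zero data at $x=\pm2$, whose Green function is a product of two positive heat kernels. By (b), Lemma \ref{gating}(a) and the Schauder estimates, every travelling solution is a profile.

\begin{lemma}\label{barrier}
There are $\delta>0$ and smooth functions $u_k$ on $\overline\omega_c$, $k\ge0$, with the following properties. The values of $u_k$ lie between $k$ and $(k+\eps)/2$, and $u_k=k$ on $\partial\omega_e$. With $s_k=\min\{k-\eps,1\}$, for $k\ge\eps$ we have
\begin{gather*}
L_cu_k=\alpha(k-u_k)\ge f(u_k,W(k))\ge0,\\
D_c\partial_nu_k\ge\delta s_k\ \text{ on }\Upsilon,\qquad D_c\partial_nu_k\ge g(u_k)\ \text{ on }\partial\Omega.
\end{gather*}
For $k\le\eps$ these inequalities are reversed.
\end{lemma}
\begin{proof}
Let $D_c\Delta\zeta=\alpha\zeta$ in $\omega_c$, with $\zeta=0$ on $\partial\omega_e$ and $\zeta=1$ on $\partial\omega$. Then $0\le\zeta\le1$, and $\partial_n\zeta<0$ on $\partial\omega_e$. Put $u_k=k-\delta_0s_k\zeta$ with $0<\delta_0\le1/2$. The interior relations follow from $f(u,W(k))=K_b^+(b^0-W(k))(k-u)$. The inequality on $\Upsilon$ holds with $\delta=\delta_0D_c\min_{\partial\omega_e}|\partial_n\zeta|$.

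On $\partial\omega$ we have $|D_c\partial_nu_k|\le C\delta_0|s_k|$. Since $g(\eps)=0$, the value $g(u_k)$ has the sign of $-s_k$, and $|g(u_k)|\ge\frac12|s_k|\min_{[0,2]}h'$. It remains to take $\delta_0$ small.
\end{proof}

From now on $D=\max_iD_i$ and $\lambda=c^2/(2D)$.

\begin{lemma}\label{weighted}
There are local constants $\bar c$ and $C$ with the following property. Let $c\ge\bar c$ and $j\ge0$. Let $Y_c,Y_b$ on $\overline\Omega_c$ and $Y_e$ on $\overline\Omega_e$ be bounded, have the regularity of a profile, and be nonpositive at $z=z_0$. At each point let $Y^+$ be the largest of their positive parts. Suppose that, wherever $z>z_0$ and $Y_i>0$,
\begin{gather}
L_iY_i\le\Lambda Y^+\ \text{ inside},\qquad \partial_nY_i\le0\ \text{ on }\partial\Omega,\label{w1}\\
D_i\partial_nY_i\le\Lambda Y^++je^{\lambda z}\ \text{ on }\Upsilon.\label{w2}
\end{gather}
Then $Y_i\le C(j/c)e^{\lambda z}$ for $z\ge z_0$.
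\end{lemma}
\begin{proof}
Put
\[
\Psi=e^{\lambda z}\Big[1+\Big(1-\frac{c}{8D}\operatorname{dist}(y,\partial\omega_e)\Big)_+^3\Big].
\]
For large $c$ we have $L_i\Psi\ge\frac\lambda4\Psi$ and $\partial_n\Psi=0$ on $\partial\Omega$. On both sides of $\Upsilon$ we have $\partial_n\Psi=\frac{3c}{8D}e^{\lambda z}$.

Suppose $A=\max_i\sup_{z\ge z_0}Y_i/\Psi$ is positive. Then it is attained at a point with $z>z_0$. Near that point $L_i(A\Psi-Y_i)\ge(\lambda/4-\Lambda)A\Psi>0$. So the point is not interior, and by Hopf's lemma it is not on $\partial\Omega$. On $\Upsilon$ the inequality $\partial_n(A\Psi-Y_i)\le0$ gives $A(\frac{3D_ic}{8D}-2\Lambda)\le j$.
\end{proof}

We take $\bar c$ so large that $c\ge\bar c$ implies $c\ge1$ and $\lambda\ge1$. For a profile and $0\le k\le1$, let $\pm$ be the sign of $k-\eps$, and set
\begin{equation}\label{diff}
Y_c=\pm(u-u_k),\qquad Y_b=\pm(w-W(k)).
\end{equation}
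These functions satisfy \eqref{w1}. This follows from Lemma \ref{barrier} and the identity
\[
f(u,w)-f(u_k,W(k))=(K_b^-+K_b^+u_k)(w-W(k))-K_b^+(b^0-w)(u-u_k).
\]

\section{Boundedness and Propagation Failure}\label{bounds}

\subsection{A Uniform Bound}

For a profile define
\[
M(z)=\int_{\omega_c}(u+w)+\int_{\omega_e}v,\qquad N(z)=\int_{\omega_c}(D_cu+D_bw)+\int_{\omega_e}D_ev.
\]
These two functions are comparable. Adding the equations gives the calcium balance
\begin{equation}\label{balance}
E'=\int_{\partial\omega}g(u)\le C\eps-\int_{\partial\omega}h(u),\qquad E:=M-c^{-2}N'.
\end{equation}
Let $A(z)$ be the maximum of $u$ and $v$ on the cross section at $z$. We have $|f|+|g|+|J|\le C(1+u+v)$. Lemma \ref{linear}(b) and averaging over a small ball of fixed radius give
\begin{equation}\label{sup}
A(z)\le\sup_{|s-z|\le1+1/c}\tfrac12A(s)+C\Big(1+\sup_{|s-z|\le1+1/c}N(s)\Big).
\end{equation}
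Given $z_0$, let $\cW_R$ be the window $z_0-R\le t\le z_0$, $|x|\le R$.

\begin{lemma}\label{quiet}
Fix $\rho$, $v_*$ and $\gamma>0$. There is $\gamma'>0$ such that the following holds for $\eps\le\gamma'$. If a profile has $u(z_0,y_0)\le\gamma'$ for some $y_0\in\partial\omega$, then $u$, $w$ and the oscillation of $v$ are at most $\gamma\cM$ on $\cW_{1/\gamma}$.
\end{lemma}
\begin{proof}
Take counterexamples with $\gamma'\to0$ and $z_0=0$. By Lemma \ref{linear}(b), a subsequence of $(u,w,v)/\cM$ converges locally uniformly in $(t,x,y)$. Call the limit $(u_\infty,w_\infty,v_\infty)$.

By \eqref{super}, $u(0,0,y_0)$ dominates the integral of $u(t,\cdot)$ against a positive Robin heat kernel, for each $t<0$. Hence $u_\infty=0$ for $t\le0$. The first inequality in \eqref{super} then gives $w_\infty=0$ there. Thus $f/\cM\to0$, and the weak form of the equation for $u$ shows that $J/\cM$ tends to zero weakly.

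It follows that $v_\infty$ is a bounded solution of the Neumann heat equation in $\Omega_e$ for $t\le0$. Its cross-sectional mean is constant by Liouville's theorem. The remainder vanishes because the Neumann Laplacian on $\omega_e$ has a spectral gap. So $v_\infty$ is constant, a contradiction.
\end{proof}

\begin{theorem}\label{bound}
Under \eqref{standing}, every profile satisfies $\cM\le\overline\cM:=Cv_*$.
\end{theorem}
\begin{proof}
We first find $R\ge1$ and $\kappa_0\in(0,1)$, which depend on $v_*$ but not on $\eps$, such that
\begin{equation}\label{overload}
v\ge2v_*\ \text{ on }\cW_R\quad\Longrightarrow\quad u(z_0,\cdot)\ge(1+\kappa_0)\eps.
\end{equation}
For $k\le\eps$ and $v\ge2v_*$, monotonicity and \eqref{leaks} give
\[
J(k,v,P)\ge J(\eps,2v_*,0)\ge(\ell_e-\rho P_*)v_*\ge j_0\eps,
\]
with $j_0>0$ independent of $\eps$.

Suppose that $v\ge2v_*$ and $u\ge k$ on $\cW_r$, where $0\le k\le\eps$. Then $Y=W(k)-w$ satisfies $Y\le C\eps$ and $L_bY+(K_b^-+K_b^+k)Y\le0$ there. Compare it with
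\[
C\eps\Big(e^{-K_b^-(t-z_0+r)}+\frac{\cosh\nu x}{\cosh\nu r}\Big),\qquad D_b\nu^2=K_b^-.
\]
This gives $Y\le C\eps e^{-\kappa r'}$ on $\cW_{r-r'}$. On that window $Z=u-k+C'\eps e^{-\kappa r'}$ satisfies the hypotheses of Lemma \ref{linear}(a), with $j=j_0\eps$ on $\Upsilon$. For a large fixed $r'$ we get $u\ge k+\kappa_0\eps$ on $\cW_{r-r'-5}$. Starting from $k=0$, a bounded number of such steps reaches $k=\eps$. One more step gives \eqref{overload}.

Put $e_0=-|\partial\omega|\,g((1+\kappa_0)\eps)>0$, and let $0<\gamma\le1/R$. If $E'(z_0)>-e_0$, then $u(z_0,y_0)<(1+\kappa_0)\eps$ for some $y_0\in\partial\omega$. For small $\eps$, Lemma \ref{quiet} and \eqref{overload} then imply
\[
N(z_0)\le N_0:=C(v_*+\gamma\cM).
\]
So $E'\le-e_0$ on each component of $\{N>N_0\}$. Since $E$ is bounded, such a component is a bounded interval. At its left end $N'\ge0$, so $E\le M\le CN_0$. At a maximum point of $N$ in the interval we therefore have $M=E\le CN_0$.

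Hence $N\le CN_0$ everywhere, and \eqref{sup} gives $\cM\le C(v_*+\gamma\cM)$. The constant does not depend on $\gamma$, so a small $\gamma$ finishes the proof.
\end{proof}

\subsection{Rigidity of the Rest State}

\begin{lemma}\label{liouville}
For a profile put $d=\sup|u-\eps|$. If
\[
4\rho\cM\sup|P-P_*|\le\delta\min\{d,1\},
\]
then the profile is the rest state.
\end{lemma}
\begin{proof}
If $d=0$, then $P=P_*$, $f=0$ and $J=0$. These give $w=W(\eps)$, and $v=v_*$ on $\Upsilon$ and hence in $\Omega_e$.

Let $d>0$, and suppose that $k:=\sup u=\eps+d$. The case $\inf u=\eps-d$ is treated in the same way with all inequalities reversed. Put $V=\sup v$. By hypothesis,
\[
|J(k,V,P)-J(k,V,P_*)|\le\delta s_k/4.
\]
We claim that $J(k,V,P_*)\le\delta s_k/4$. Otherwise $Z=V-v\ge0$ satisfies
\[
D_e\partial_nZ+\Lambda Z\ge J(k,V,P)\ge\text{const}>0,
\]
and Lemma \ref{linear}(a) contradicts $\inf Z=0$. Therefore
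\[
J(u,v,P)\le\delta s_k/2+\Lambda(k-u).
\]

Lemma \ref{linear}(c) gives $w\le W(k)$, so $L_cu\le\alpha(k-u)$. Hence $Y=u_k-u$ satisfies $L_cY+\alpha Y\ge0$, with
\[
D_c\partial_nY+\Lambda Y\ge\delta s_k/2\ \text{ on }\Upsilon,\qquad D_c\partial_nY\ge g(u_k)-g(u)\ \text{ on }\partial\Omega.
\]
Lemma \ref{linear}(c) gives $Y\ge0$, and then Lemma \ref{linear}(a) gives $\inf Y>0$. Since $u_k\le k=\sup u$, this is impossible.
\end{proof}

\begin{theorem}\label{failure}
There is $\beta_0>0$, independent of $\rho$, $v_*$ and $\eps$, such that under \eqref{standing} and for $\beta\le\beta_0$ the rest state is the only travelling solution of any speed.
\end{theorem}
\begin{proof}
Lemma \ref{gating}(a) and $0\le P\le1$ give $|P-P_*|\le C\min\{d,1\}$. Theorem \ref{bound} gives $\rho\cM\le C\beta$. Now apply Lemma \ref{liouville}.
\end{proof}

For the rest of the paper, given $\rho$ and $v_*$, we fix a small level $\theta$ that is independent of $\eps$, and assume $\eps\le\theta/8$. If $P=P[\min\{u,\theta\}]$ and $\theta\le1$, then $|P-P_*|\le C\theta^2\min\{d,1\}$ by Lemma \ref{gating}(a). We choose $\theta$ so small that Lemma \ref{liouville} applies to every such profile, and so that
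\begin{equation}\label{theta}
\theta\le\min\{1,1/\beta\},\qquad \rho\overline\cM\,\bar q\le\delta\theta/2,\quad\text{where }\bar q:=8k_1\theta^4/k_2.
\end{equation}

\begin{lemma}\label{tails}
Fix $\eps$. Consider profiles with $P=P[U]$ and with speed in a compact subset of $(0,\infty)$. Those with $U=\min\{u,\theta\}$ for $z\le0$ tend to rest as $z\to-\infty$, uniformly over all of them. Each one with $U=\min\{u,\theta\}$ for all large $z$ tends to rest as $z\to+\infty$.
\end{lemma}
\begin{proof}
Take a sequence of translates in the relevant direction. By Theorem \ref{bound} and Lemma \ref{linear}(b), a subsequence converges locally uniformly. By Lemma \ref{gating}(a) and regularity, the limit is a profile with $P=P[\min\{u,\theta\}]$. So it is the rest state.
\end{proof}

\section{The Leading Edge and the Wave Speed}\label{edge}

\subsection{A Half-Space Problem}

A boundary flux $P(t,X)$, $X\in\R^2$, for the heat equation in a half-space produces the boundary value $G*P$. The convolution is in space and time, and
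\[
G(\tau,X)=2(4\pi\tau)^{-3/2}e^{-|X|^2/4\tau},\qquad \tau>0.
\]
For functions of $z=t+X_1$ and $s=X_2$ put
\[
\cI[P](z,s)=\int_{-\infty}^z(G*P)^4(z',s)\,dz'.
\]
On functions of $z$ alone, $G$ acts as convolution with $G_1(z)=\pi^{-1}e^{z/2}K_0(|z|/2)$, where $K_0$ is the modified Bessel function. A Gaussian integral gives, for $0<\nu<1$,
\begin{equation}\label{exp}
G*e^{\nu z}=\frac{e^{\nu z}}{\sqrt{\nu-\nu^2}},\qquad \cI[e^{\nu z}]=\frac{e^{4\nu z}}{4\nu^3(1-\nu)^2}.
\end{equation}
Let $\mathcal F$ be the set of nonzero nondecreasing functions $\varphi:\R\to[0,1)$ with $\varphi=O(e^{\nu z})$ for some $\nu>0$. We define
\begin{equation}\label{cstar}
\Gamma_\star=\inf_{\varphi\in\mathcal F}\ \sup_{z\in\R}\frac{-\log(1-\varphi(z))}{\cI[\varphi](z)},\qquad c_\star=\Gamma_\star^{-1/6}.
\end{equation}

\begin{lemma}\label{half}
We have $0<c_\star<1.15$. Let $\Gamma>0$. Let $P(z,s)\in[0,1]$ be continuous, nonzero, nondecreasing in $z$, and at most $Ce^{\nu z}$ for some $\nu>0$.
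\begin{enumerate}
\item[(i)] If $P\le1-e^{-\Gamma\cI[P]}$, then $\Gamma\ge\Gamma_\star$.
\item[(ii)] If $P\ge1-e^{-\Gamma\cI[P]}$, then $\Gamma\le\Gamma_\star$.
\end{enumerate}
\end{lemma}
\begin{proof}
The choice $\varphi=\frac12\mathbf 1_{z\ge0}$ shows that $\Gamma_\star<\infty$. Suppose that $\varphi\in\mathcal F$ satisfies
\begin{equation}\label{sub}
-\log(1-\varphi)\le\Gamma'\cI[\varphi].
\end{equation}
By \eqref{exp}, a decay exponent $\nu<1$ improves to $4\nu$. Hence $\varphi=O(e^{\nu z})$ for every $\nu\in(0,4)$. Translate $\varphi$ so that $\sup\varphi e^{-3z/5}=1$. Then \eqref{exp} and the inequality $1-e^{-r}\le\frac34r^{1/4}$ give
\[
\Gamma'\ge(\tfrac43)^4\cdot4(\tfrac35)^3(\tfrac25)^2>0.436.
\]
Thus $c_\star<1.15$. For (i), the function $\varphi=\sup_sP$ belongs to $\mathcal F$ and satisfies \eqref{sub} with $\Gamma'=\Gamma$.

For (ii), suppose that $\Gamma>\Gamma_\star$. Take $\varphi\in\mathcal F$ satisfying \eqref{sub} with $\Gamma'<\Gamma$, and $\gamma\in(0,\frac12)$ with $\Gamma'<(1-2\gamma)^4\Gamma$.

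First we cut off the tails of $\varphi$. Choose $Z_1$ with $\varphi(Z_1)\ge(1-\gamma)\varphi(+\infty)$, and put $\psi=\min\{\varphi,\varphi(Z_1)\}\mathbf 1_{z\ge-Z}$. Since $\varphi\le Ce^{3z}$,
\[
\psi\ge(1-\gamma)\varphi-Ce^{-5Z/2}e^{z/2}.
\]
Minkowski's inequality and \eqref{exp} give, for $z\ge-Z$,
\[
\cI[\psi]^{1/4}\ge(1-\gamma)\cI[\varphi]^{1/4}-Ce^{-Z}e^{2z}.
\]
On every half-line bounded above, $G_1\ge\kappa e^{2z}$. Therefore $\cI[\varphi]^{1/4}\ge\kappa e^{2z}$ for $z\le Z_1$. Fixing $Z$ large, we obtain $-\log(1-\psi)<\Gamma\cI[\psi]$ on $[-Z,Z_1]$.

Next we cut off the kernel. For a function $Y(t,X)$ put
\[
\cI_R[Y]=\int_0^R\Big(\int_{1/R}^R\int_{|X'|<R}G(\tau,X')\,Y(t-t'-\tau,X-X')\,dX'd\tau\Big)^4dt'.
\]
As $R\to\infty$, the continuous functions $\cI_R[\psi](z-1/R)$ increase to $\cI[\psi](z)$. By Dini's theorem there is $R$ such that
\begin{equation}\label{subR}
-\log(1-\psi(z))\le\Gamma\cI_R[\psi](z-1/R)
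\end{equation}
on $[-Z,Z_1]$. The function $\psi$ vanishes to the left of this interval and is constant to the right, so \eqref{subR} holds on $\R$.

Now let $r=1/(4R^2)$ and $Y(t,X)=\psi(\xi)$, where $\xi=(1+r)t-|X|$. For $|X|\ge R^3$, $e=X/|X|$ and $|X'|<R$, we have $|X-X'|\le|X|-e\cdot X'+1/(2R)$. In the range of integration of $\cI_R$ this gives
\[
Y(t-t'-\tau,X-X')\ge\psi(\xi-1/R-t'-\tau+e\cdot X').
\]
For $|X|<R^3$ and $t\ge t_0$, with $t_0$ large, the left side equals $\max\psi$. The inequality then holds for any unit vector $e$. Since $G$ is radial in $X'$, \eqref{subR} yields $Y\le1-e^{-\Gamma\cI_R[Y]}$ for $t\ge t_0$.

The function $P$ satisfies the reverse inequality. Moreover $G*P$ is positive and nondecreasing in $z$, so $P\to1$ as $t\to\infty$, locally uniformly in $X$. On $t_0-2R\le t\le t_0$ the function $Y$ has bounded support and maximum below $1$. Hence $P(t+t_1,X)\ge Y(t,X)$ on this time interval for some $t_1$. The operator $\cI_R$ is monotone and involves only times in $[t-2R,t-1/R]$. By induction in steps of length $1/R$, the ordering holds for all $t\ge t_0$. At $X=(Z_1-(1+r)t,0)$ we get
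\[
0<\psi(Z_1)\le Ce^{\nu(t_1+Z_1-rt)},
\]
which is false for large $t$.
\end{proof}

\subsection{Reduction to the Half-Space Problem}

Call a profile \emph{driven} if it tends to rest as $z\to-\infty$ and $P=P[U]$, where
\begin{equation}\label{driver}
U=\min\{u,\Theta(z)\}+F(z).
\end{equation}
Here $\Theta\in[\theta,\infty]$ and $F\in[0,\beta/c]$ are step functions, and $F$ has compact support. Every wave is a driven profile. We put
\[
\Gamma=\Big(\frac{c_\beta}{c}\Big)^6=\frac{k_a^+D_c\beta^4}{c^6},\qquad \mu=\sup_\Upsilon\,(Q-\eps^3)_+e^{-\lambda z}.
\]
By Lemma \ref{gating}(b), $Q<\eps^3$ near $z=-\infty$, so $\mu$ is finite. If $\mu>0$, the supremum is attained. We call a maximum point $(z_1,y_1)$ a \emph{leading point}, and $H=\mu e^{\lambda z_1}\le2$ its \emph{height}.

\begin{lemma}\label{envelope}
There are local constants $C_0,C_1$ such that every driven profile with $c\ge\bar c$ satisfies
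\begin{equation}\label{env}
\max\{u-2\eps,\ w-W(2\eps),\ |v-v_*|-1\}\le C_0\frac\beta c\,\mu e^{\lambda z},
\end{equation}
each term on its own domain. If $\mu>0$ and $U\le u$ for $z<z_1$, then $C_1\Gamma H^3\ge1$.
\end{lemma}
\begin{proof}
Let $k=\eps\pm\eps^2$, and define $v_k$ by $J(k,v_k,P_*)=\pm\delta\eps^2/2$. We have $J(\eps,v_*,P_*)=0$ and $\partial_vJ\ge\ell_e$, and $\ell_e$ has exact order $\eps$. Hence $0<\pm(v_k-v_*)\le1$ for small $\eps$.

Take $Y_c,Y_b$ from \eqref{diff}, and $Y_e=\pm(v-v_k)$. All three are negative near $z=-\infty$. Also
\[
|J(k,v_k,P)-J(k,v_k,P_*)|\le2\beta(\eps^3+\mu e^{\lambda z})\le\delta\eps^2/2+2\beta\mu e^{\lambda z}.
\]
On $\Upsilon$, the monotonicity of $J$ and Lemma \ref{barrier} give
\begin{align*}
D_c\partial_nY_c&\le\pm J(k,v_k,P)-\delta\eps^2+\Lambda Y^+&&\text{where }Y_c>0,\\
D_e\partial_nY_e&\le\mp J(k,v_k,P)+\Lambda Y^+&&\text{where }Y_e>0.
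\end{align*}
So \eqref{w2} holds with $j=2\beta\mu$. Lemma \ref{weighted}, applied with both signs, proves \eqref{env}.

If $U\le u$ for $z<z_1$, then Lemma \ref{gating}(b) and \eqref{env} give
\[
\eps^3+H=Q(z_1,y_1)\le C\eps^4+C(\beta/c)^4H^4/\lambda.
\]
Therefore $H\le C_1\Gamma H^4$.
\end{proof}

\begin{lemma}\label{blowup}
Given $\sigma\in(0,1)$ and $H_0>0$, there are local constants $\beta'$ and $\kappa$ with the following property. Let $\beta\ge\beta'$. Let a driven profile have $\sigma\le\Gamma\le1/\sigma$ and a leading point of height $H\ge H_0$.
\begin{enumerate}
\item[(i)] If $U\le u$, then $\Gamma\ge\Gamma_\star-\sigma$.
\item[(ii)] If $U\ge u$ for $z<z_1+1$, then $\Gamma\le\Gamma_\star+\sigma$.
\item[(iii)] $P(z_1,y)\ge H_0/4$ for all $y\in\partial\omega_e$ with $|y-y_1|\le\kappa/c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider any sequence of such profiles with $\beta\to\infty$ and with $\Gamma$ convergent. We require $\eps\le1/\beta$ and that Lemma \ref{envelope} holds. The domain $\omega$ may vary, as long as $\operatorname{dist}(\omega_e,\partial\omega)$ stays bounded below. Then $c\to\infty$ and $v_*\ge\beta/\bar\rho\to\infty$. Rescale by
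\[
\hat z=\frac{c^2(z-z_1)}{D_c},\qquad \hat y=\frac{c(y-y_1)}{D_c},\qquad (\hat u,\hat w,\hat U)=\frac c\beta(u,w,U).
\]
After rotation the rescaled cytosol converges to a half-space. Let $s$ be the rescaled arclength on $\partial\omega_e$, measured from $y_1$.

Put $\nu=D_c/(2D)\le1/2$. By \eqref{env} and the definition of $\mu$,
\[
\hat u,\hat w\le2C_0e^{\nu\hat z}+o(1),\qquad Q\le2e^{\nu\hat z}+o(1).
\]
Since $\beta/(cv_*)\le\bar\rho/c$, the estimate \eqref{env} also gives $(v-u)/v_*\to1$. The equation for $c_2$ gives $c_2\le C\eps^3+Ce^{\nu\hat z}/\lambda\to0$. The quantities $S$ and $\ell_ev_*$ are bounded. Hence, locally uniformly,
\[
\partial_{\hat z}\hat u-\Delta_{\hat z,\hat y}\hat u=o(1),\qquad \partial_n\hat u=P+o(1),\qquad \partial_{\hat z}P=\Gamma\hat U^4(1-P)+o(1).
\]
By the H\"older estimate, a subsequence of $\hat u$ converges locally uniformly. For each fixed $R$ and $\hat z\ge-R$ we have
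\begin{equation}\label{Pform}
1-P(\hat z,s)=\exp\Big(-\Gamma\int_{-R}^{\hat z}\hat U^4\Big)+O(e^{-\nu R})+o(1).
\end{equation}
By \eqref{driver}, $\hat U\le\hat u+1$, and the increments of $\hat U$ in $s$ are bounded by those of $\hat u$. So the exponentials in \eqref{Pform} are equicontinuous. A subsequence of $P$ therefore converges locally uniformly to a continuous function $P_\infty\le2e^{\nu\hat z}$, which is nondecreasing in $\hat z$. The inequality $Q\le2(P+c_2)$ gives $P_\infty(0,0)\ge H_0/2$.

The limit of $\hat u$ and the heat potential of $P_\infty$ have the same Neumann data, and both are $O(e^{\nu\hat z})$. Reflect their difference evenly, and represent it by the heat kernel from a time $\tau$ earlier. This bounds it by $Ce^{\nu\hat z-(\nu-\nu^2)\tau}$ for every $\tau$, so it vanishes. Thus the boundary values of $\hat u$ converge to $G*P_\infty$.

Pass to the limit in \eqref{Pform}, and then let $R\to\infty$. The hypotheses in (i) and (ii) become those of Lemma \ref{half}(i) and (ii). So neither conclusion can fail along the sequence. Nor can (iii) fail with $\kappa\to0$, because $P_\infty$ is continuous and $P_\infty(0,0)\ge H_0/2$. This proves the lemma.
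\end{proof}

\section{Existence of Slow and Fast Waves}\label{exist}

\begin{lemma}\label{slow}
Given $\rho$ and $v_*$, there is $c^s>0$, independent of $\eps$, such that every profile with $c\le c^s$ has $u<\theta$ on $\Upsilon$.
\end{lemma}
\begin{proof}
Suppose that $u\ge\theta$ at a point of $\Upsilon$ with $t=x=0$. Theorem \ref{bound} and Lemma \ref{linear}(a),(b) give $u\ge\kappa_0$ for $t=1$ and $|x|\le1$. Here $\kappa_0>0$ depends on $\theta$ and $v_*$, but not on $\eps$ or $c$.

In the variable $x$, the balance \eqref{balance} reads $c\,\partial_xM-\partial_x^2N=\int_{\partial\omega}g(u)$. Test it at $t=1$ with $\varphi(x/R)$, where $R\ge1$ and $\varphi\ge0$ is a fixed cutoff equal to $1$ on $[-1,1]$. We obtain
\[
h(\kappa_0)\le C\eps R+Cv_*(c+1/R).
\]
Choosing $R$ large and then $\eps$ small bounds $c$ from below.
\end{proof}

\begin{theorem}\label{waves}
Let $0<\eta<c_\star/2$. There is a local constant $\beta_1=\beta_1(\eta)$ such that, under \eqref{standing} and for $\beta\ge\beta_1$, every wave satisfies
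\[
c\le\eta c_\beta\qquad\text{or}\qquad |c/c_\beta-c_\star|<\eta,
\]
and there is at least one wave of each kind.
\end{theorem}
\begin{proof}
Put $c^0=\eta c_\beta$ and $c^\pm=(c_\star\pm\eta)c_\beta$, and take $\beta$ so large that $c^0\ge\bar c$. Choose a local constant $\sigma\le1/(8C_1)$ such that $\sigma\le\Gamma\le1/\sigma$ for $c^0\le c\le c^+$, and $|\Gamma-\Gamma_\star|>\sigma$ for $c=c^\pm$.

\emph{Step 1: possible speeds.} Consider a wave with $c\ge c^0$. If $\mu=0$, then \eqref{env} gives $u\le2\eps\le\theta$, and the choice of $\theta$ makes it the rest state. So $\mu>0$. Lemma \ref{envelope} gives $\Gamma\ge1/(8C_1)$ and $H^3\ge\sigma/C_1$. By Lemma \ref{blowup}, $|\Gamma-\Gamma_\star|\le\sigma$. Hence $c^-<c<c^+$.

\emph{Step 2: a modified problem.} Choose $T_0\ge1$, independent of $\eps$, such that
\begin{equation}\label{T0}
\frac{\theta c}{4C_0\beta}\,e^{\lambda T_0}\ge1\qquad\text{for all }c\ge c^0.
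\end{equation}
Fix any $T\in[T_0+2,\infty]$. We may assume $c^s<c^0$. By Lemma \ref{tails} there is $L>0$, which may depend on $\eps$, with the following property. If a profile has speed in $[c^s,c^+]$ and $P=P[U]$, with $U=\min\{u,\theta\}$ for $z\le0$, then $u\le\theta$ for $z\le-L$. Put
\[
\cA=\theta^{-1}\max\{u(z,y):-L\le z\le0,\ y\in\partial\omega_e\}.
\]
Define $U$ by \eqref{driver}, with
\[
\Theta=\begin{cases}\infty,&0<z<T,\\ \theta,&\text{otherwise},\end{cases}\qquad F=(1-\cA)_+\frac\beta c\,\mathbf 1_{[T_0,T_0+1]}.
\]
We seek a profile with $P=P[U]$ whose speed satisfies one of the conditions
\begin{equation}\label{speed}
c=\Pi_{[c^-,c^+]}(c+\cA-1),\qquad c=\Pi_{[c^s,c^0]}(c+1-\cA),
\end{equation}
where $\Pi$ is the projection onto the indicated interval. We show that each of these two problems has a solution.

Let $S_\infty=\sup S$. Solve $D_c\Delta\xi=K_b^-b^0$ in $\omega_c$, with $\xi=0$ on $\partial\omega_e$ and $\xi=A_1$ on $\partial\omega$. For large $A_1$, Hopf's lemma gives $-D_c\partial_n\xi\ge(\rho+\ell_e)S_\infty/\ell_e$ on $\partial\omega_e$. Put $\bar u=A_2-\xi$ and $\bar v=A_2+S_\infty/\ell_e$. On $\Upsilon$ we have $0\le J(\bar u,\bar v,P)\le D_c\partial_n\bar u$. Since $g(u)\to-\infty$ as $u\to\infty$, for large $A_2$ the triple $(\bar u,b^0,\bar v)$ is a positive supersolution of \eqref{model} for every $P\in[0,1]$. Zero is a subsolution.

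Let $\mathcal K$ consist of the continuous triples between these two, together with a speed in the relevant interval. Give it the topology of locally uniform convergence. For an element of $\mathcal K$, compute $U$ and $P[U]$. Then take the bounded weak solution of the linear problem
\begin{align*}
(L_c+\Lambda')\tilde u&=\Lambda'u+f, & (D_c\partial_n+\Lambda')\tilde u&=\Lambda'u+J\ \text{ on }\Upsilon,\\
&& (D_c\partial_n+\Lambda')\tilde u&=\Lambda'u+g\ \text{ on }\partial\Omega,\\
(L_b+\Lambda')\tilde w&=\Lambda'w-f, & \partial_n\tilde w&=0,\\
(L_e+\Lambda')\tilde v&=\Lambda'v, & (D_e\partial_n+\Lambda')\tilde v&=\Lambda'v-J\ \text{ on }\Upsilon.
\end{align*}
Update the speed by the right side of the relevant condition in \eqref{speed}.

For large $\Lambda'$ and frozen $P$, all right sides are nondecreasing in $(u,w,v)$ on this range. So the map preserves the closed convex set $\mathcal K$. Its image is relatively compact by the H\"older estimate. It is continuous by Lemma \ref{gating}(a) and uniqueness for the linear problem. The Schauder--Tychonoff theorem gives a fixed point. At a fixed point $P$ is H\"older continuous, so the fixed point is a profile. It is driven, by Lemma \ref{tails}.

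\emph{Step 3: the leading point.} Consider a fixed point with $c\ge c^0$. If $\cA\ge1/2$, then \eqref{env} and \eqref{T0} give $\mu e^{\lambda T_0}\ge1$. If $\cA<1/2$, then $U\ge\beta/(2c)$ on $[T_0,T_0+1/\lambda]$, and Lemma \ref{gating}(c) gives $Q\ge\kappa\sigma$ at $z=T_0+1/\lambda$. In both cases $\mu e^{\lambda T_0}\ge p$ for a local constant $p>0$.

If $z_1\le T_0$, then $U\le u$ for $z<z_1$, so $H^3\ge\sigma/C_1$ by Lemma \ref{envelope}. If $z_1>T_0$, then $H\ge p$. Thus $H\ge H_0$ for a local constant $H_0$, and Lemma \ref{blowup} applies. For large $\beta$ we also have
\begin{equation}\label{z1}
0\le z_1\le T_0+1.
\end{equation}
Indeed, $Q\le k_1\theta^4/k_2<H_0$ for $z\le0$ by \eqref{theta}, and $pe^{\lambda(z_1-T_0)}\le H\le2$.

\emph{Step 4: removing the modification.} If $\cA\ge1$, then $F=0$ and $U\le u$. If $\cA\le1$, then $u\le\theta$ on $\Upsilon$ for all $z\le0$, so $U\ge u$ for $z<T$.

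For the first condition in \eqref{speed}, $\cA>1$ forces $c=c^+$, which Lemma \ref{blowup}(i) excludes. Similarly $\cA<1$ forces $c=c^-$, which Lemma \ref{blowup}(ii) and \eqref{z1} exclude. For the second condition, $\cA>1$ forces $c=c^s$, which Lemma \ref{slow} excludes. Finally $\cA<1$ forces $c=c^0$, which Lemma \ref{blowup}(ii) excludes.

So $\cA=1$ for both fixed points. They differ from the rest state, and $U=u$ for $z<T$. With $T=\infty$ they are waves, one with $c^s\le c\le c^0$ and one with $c^-<c<c^+$.
\end{proof}

\section{Store Depletion and Recovery}\label{recovery}

\begin{theorem}\label{pulse}
Let $0<\eta<c_\star/2$. There are $B$ and $\beta_2=\beta_2(\eta)$, independent of $\rho$, $v_*$ and $\eps$, such that under \eqref{standing} and for $\beta\ge\beta_2$ there is a pulse with
\[
|c/c_\beta-c_\star|<\eta.
\]
On some cross section of this pulse, $v\le Bv_*/\beta$.
\end{theorem}
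\begin{proof}
Take the fast fixed point from the proof of Theorem \ref{waves}, now with a finite $T$. We choose $T$ large in terms of $\rho$, $v_*$, $\theta$ and $T_0$, and choose $\eps$ afterwards. Lemma \ref{blowup} gives $c^-<c<c^+$. We have $U=u$ for $z<T$ and $U=\min\{u,\theta\}$ for $z\ge T$. By Lemma \ref{tails} the profile tends to rest in both directions. It therefore suffices to prove that $u\le\theta$ for $z\ge T$.

By Theorem \ref{bound} and $c\ge1$, the averages of $E$ over unit intervals are $O(v_*)$. Since $E'\le C\eps$, it follows that
\begin{equation}\label{Ebound}
|E|\le Cv_*.
\end{equation}

\emph{Step 1: release continues until the store is depleted.} In the variables $(t,x,y)$ put
\[
P_1(t)=\int_{-1}^1\!\int_{\partial\omega_e}P,\qquad M_c(t)=\int_{-1}^1\!\int_{\omega_c}u,\qquad M_e(t)=\int_{-1}^1\!\int_{\omega_e}v,
\]
and $\Phi=\rho P_1(M_c+M_e)$. Lemmas \ref{blowup}(iii) and \ref{gating}(c) give $P_1(z_1+1)\ge\kappa/c$. For large $\beta$, \eqref{env} gives $v\ge v_*/2$ for $z\le z_1$. So $M_e(z_1+1)\ge\kappa v_*$ by \eqref{super} and Lemma \ref{linear}(a). Since $\beta/c\to\infty$, we get $\Phi(z_1+1)\ge1$ for large $\beta$.

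Suppose that $\Phi(t)\ge1$ and $t+5\le T$. For times in $[t+1,t+2]$ and $|x|\le1$, we have $v\ge\kappa M_e(t)$ and $P\ge\kappa P(t,\cdot)$. Apply Lemma \ref{linear}(a) to $u$, with $j=\rho Pv$ on $\Upsilon$. Since $\rho P_1\le C$, for times in $[t+3,t+4]$ and $|x|\le1$ we obtain
\[
u\ge\kappa\big(M_c(t)+\rho P_1(t)M_e(t)\big)\ge\kappa_1\Phi(t)\ge\kappa_1.
\]
Lemma \ref{gating}(c) and \eqref{balance} then give
\[
P_1(t+4)\ge\kappa_2,\qquad E(t+4)\le E(t)-\kappa_3.
\]
Start at $t=z_1+1$ and repeat this for as long as $\Phi\ge1$. By \eqref{Ebound} there are at most $Cv_*$ steps. So, for large $T$, we reach a time at which $\Phi<1$ and $P_1\ge\kappa_2$. Using $w\le b^0$ and \eqref{z1}, we find $z_2$ with
\begin{equation}\label{empty}
0\le z_2\le T_0+Cv_*,\qquad N(z_2)\le N_2:=C/\rho.
\end{equation}

\emph{Step 2: refilling is slow.} Let $D_0=\min_iD_i$. At some point of $[z_2,z_2+1]$ we have $E\le(1+1/D_0)N_2$. Otherwise $N'=c^2(M-E)<-N_2$ wherever $N\le N_2$ in this interval, and $N$ would become negative.

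By \eqref{balance}, $E(z)\le C/\rho+C\eps z$ for $z\ge z_2+1$. The function $N$ is bounded and satisfies $N'\ge c^2(N/D-E)$, so
\[
N(z)\le c^2\int_z^\infty e^{-c^2(s-z)/D}E(s)\,ds.
\]
If $\eps T\le1$, it follows that $N\le C/\rho$ on $[z_2+1,3T]$. Iterate \eqref{sup} $n$ times, with $n$ the least integer such that $2^n\ge\overline\cM$. For large $T$ this gives
\begin{equation}\label{B}
\rho v\le B\qquad\text{for }T/2\le z\le2T,
\end{equation}
with $B$ independent of $\rho$, $v_*$, $T$ and $\eps$. This is the asserted depletion.

\emph{Step 3: a quiet cross section.} By \eqref{balance} and \eqref{Ebound},
\[
\int_{T/2}^T\int_{\partial\omega}h(u)\le Cv_*.
\]
For large $T$ there is therefore $z_0\in[T/2,T]$ at which Lemma \ref{quiet} applies, with $\gamma$ as small as we wish. Lemma \ref{gating}(b) gives $Q(z_0,\cdot)\le C(\gamma\overline\cM)^4+2e^{-k_2/\gamma}$. So we can arrange that
\[
u\le\theta/2\le u_\theta,\qquad w\le W(\theta),\qquad Q\le\bar q\qquad\text{at }z=z_0.
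\]

\emph{Step 4: there is no second front.} Put
\[
\mu'=\sup_{z\ge z_0}(Q-\bar q)_+e^{-\lambda z}.
\]
For $z\ge T$ we have $U\le\theta$, so $(Q-\bar q)_+$ is nonincreasing there and at most $\mu'e^{\lambda T}$. Take $T$ so large that $\rho\overline\cM\le Be^T$. Use \eqref{B} for $z\le2T$, and this last inequality for $z\ge2T$. We obtain
\[
\rho v(Q-\bar q)_+\le B\mu'e^{\lambda z}\qquad\text{for }z\ge z_0.
\]
By \eqref{theta}, for small $\eps$ it follows that
\[
J\le(\rho\bar q+\ell_e)\overline\cM+B\mu'e^{\lambda z}\le\delta(\theta-\eps)+B\mu'e^{\lambda z}.
\]
Apply Lemma \ref{weighted} to the functions \eqref{diff} with $k=\theta$, together with $Y_e=0$. This gives
\[
u\le\theta+C(B/c)\mu'e^{\lambda z}\qquad\text{for }z\ge z_0.
\]
Since $U\le u$ and $k_2\bar q=8k_1\theta^4$, Lemma \ref{gating}(b) now yields
\[
Q-\bar q\le CB^4c^{-6}(\mu'e^{\lambda z})^4\qquad\text{for }z\ge z_0.
\]
Suppose that $\mu'>0$. At a point where the supremum is attained, the number $H'=\mu'e^{\lambda z}\in(0,2]$ satisfies $H'\le CB^4c^{-6}H'^4$. Hence $c^6\le8CB^4$. This is false for large $\beta$, because $c\ge c^-$ and $B$ does not depend on $\beta$. So $\mu'=0$, and $u\le\theta$ for $z\ge z_0$.
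\end{proof}

\section{Conclusion}\label{con}

For bounded RyR permeability and low resting calcium, as in \eqref{standing}, the release flux $\beta=\rho v_*$ controls whether the three-dimensional model has travelling waves. There are none for $\beta\le\beta_0$. Slow and fast waves exist for $\beta\ge\beta_1$, and a fast pulse exists for $\beta\ge\beta_2$. For coaxial cylinders with ER radius $r$, the same $\beta_1$ serves every dendrite radius of at least $2r$. This agrees with the limiting threshold observed in \cite{BQ}, although our $\eps_0$ depends on the dendrite. The buffer, the pumps, the geometry and five of the six gating rates do not affect the fast speed to leading order.

We have not located a sharp threshold between $\beta_0$ and $\beta_1$. The constants depend on the SERCA cutoff $m$, and $\beta_1$, $\beta_2$ and $\eps_0$ come partly from compactness arguments. We therefore do not claim that the parameter values simulated in \cite{BQ,GQ} are covered. Uniqueness and stability of the fast pulse, and the return to rest of the slow wave, remain open.

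\end{document}
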